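\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\B{\mathbb B}
\def\ox{\bar x}
\def\ow{\bar w}
\def\fs{\widehat\partial}
\def\cls{\mathrm{cl}^*}
\def\intH{\mathrm{int}_H}
\def\eop{\hfill$\square$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
\textbf{FR\'ECHET SUBDIFFERENTIALS AND DIFFERENTIABILITY OF INFIMAL CONVOLUTIONS ALONG PROJECTION SEGMENTS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} Nam and Cuong proved that the Fr\'echet subdifferential of an infimal convolution with a gauge can only grow as the reference point moves toward its projection. We determine how far this result can be improved for well-posed convolutions. In a Banach space of dimension at least three with separable dual, we characterize the families of sets that occur as the subdifferentials of some such convolution along a projection segment. In $\R^n$, $n\ge3$, a nested, uniformly bounded family of compact convex subsets of the relevant hyperplane occurs if and only if it is constant or all its members have dimension at most $n-2$. Each such family is produced by the distance to a compact set in a suitable strictly convex norm. In the plane only constant families occur. In dimension at least three we also characterize the possible sets of points of differentiability and of strict differentiability on the segment. The former can be any interval, even a single interior point.}

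\medskip
\noindent{\bf Key words.} infimal convolution, distance function, minimal time function, Fr\'echet subdifferential, strict differentiability.\\[1ex]
{\bf Mathematics Subject Classification:} 49J52, 49J50, 46B20

\section{Introduction}

Let $X$ be a real Banach space with norm $\|\cdot\|$, and let $\B^*$ be the closed unit ball of its dual $X^*$. By a \emph{gauge} we mean a continuous, subadditive and positively homogeneous function $\ph: X\to[0,\infty)$ such that $\ph\ge m\|\cdot\|$ for some $m>0$. The \emph{infimal convolution} of a proper function $f: X\to(-\infty,\infty]$ with $\ph$ is
\begin{equation}\label{infcon}
(f\oplus\ph)(x):=\inf\{f(w)+\ph(w-x)\;|\;w\in X\}.
\end{equation}
The set $\mathcal P(x)$ of minimizers in \eqref{infcon} is the \emph{projection} of $x$. When $f$ is the indicator function $\delta_\Omega$ of a set $\Omega$, we obtain the \emph{minimal time function} with target $\Omega$. When, in addition, $\ph$ is an equivalent norm, we obtain the \emph{distance function} to $\Omega$ in that norm.

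Nam and Cuong \cite[Theorem 4.6]{NC} proved that, for $\ow\in\mathcal P(\ox)$ and $\ve\ge0$, the $\ve$-Fr\'echet subdifferentials satisfy
\begin{equation}\label{NC}
\fs_\ve(f\oplus\ph)(\ox)\subset\bigcap_{t\in(0,1]}\fs_\ve(f\oplus\ph)(t\ow+(1-t)\ox)\cap\big[-\fs_\ve\ph(\ow-\ox)\big].
\end{equation}
Thus the Fr\'echet subdifferentials form a nested family along the \emph{projection segment} $[\ow,\ox]$. In the two classical situations this family does not vary. If $f$ is convex, the subdifferential is $\partial f(\ow)\cap[-\partial\ph(\ow-\ox)]$ at every point of $(\ow,\ox]$. If $\ph$ is Fr\'echet differentiable at $\ow-\ox$, then $f\oplus\ph$ has one and the same derivative at all points of $(\ow,\ox)$. One may therefore ask whether equality, or at least some continuity along the segment, holds in general.

Subdifferential formulas for \eqref{infcon} at a given point, in terms of $f$ and $\ph$, were developed in \cite{Nam,NC}, and later by Ivanov and Thibault \cite{IT1,IT2} and by Hantoute and Zakaryan \cite{HZ}. For distance functions of smooth norms see \cite{Fitz}. In optimal control, Cannarsa, Frankowska and Scarinci \cite{CFS} showed that Fr\'echet subgradients propagate along optimal trajectories when the Hamiltonian is differentiable in the nonzero dual variable. Lipschitz functions with prescribed limiting subdifferentials are constructed in \cite{DDT}. To our knowledge, the families of Fr\'echet subdifferentials that can appear along a projection segment have not been determined.

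In this paper we determine them for convolutions that are well-posed at $\ox$, the gauge being part of the data. Apart from the evident requirements, there is exactly one restriction besides \eqref{NC}. The subdifferentials lie in a hyperplane of $X^*$, and if their union contains an interior point of its own weak$^*$ closure relative to that hyperplane, then they all coincide. When $\dim X\ge3$ and $X^*$ is separable, every nested family of closed convex subsets of the hyperplane that has bounded union and obeys this restriction is produced by a distance function (Theorem \ref{char}). The norm can be taken uniformly convex if $X$ is uniformly convex. In particular, already in $\R^3$ and for $\ve=0$, the left side of \eqref{NC} can be empty while the right side is all of $-\partial\ph(\ow-\ox)$.

We also answer the corresponding question for differentiability, in every Banach space of dimension at least three (Theorem \ref{diff}). Under well-posedness, the points of Fr\'echet differentiability in $(\ow,\ox]$ form an interval, and strict differentiability propagates toward $\ox$, that is, in the direction opposite to \eqref{NC}. The distance functions of one explicit norm show that there is no other restriction.

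Section 2 fixes the notation. In Section 3 we prove the restriction mentioned above and settle the planar case. Section 4 contains the main construction and the characterization of subdifferentials. Section 5 treats differentiability.

\section{Preliminaries}

We use the terminology of \cite{Mor,NC}. For $u: X\to\R$ and $\ve\ge0$, the \emph{$\ve$-Fr\'echet subdifferential} of $u$ at $x$ is the norm closed convex set
$$
\fs_\ve u(x):=\Big\{p\in X^*\;\Big|\;\liminf_{h\to0}\frac{u(x+h)-u(x)-\la p,h\ra}{\|h\|}\ge-\ve\Big\},
$$
and $\fs u(x):=\fs_0u(x)$. The symbol $\partial$ is used only for convex functions. The function $u$ is (Fr\'echet) \emph{strictly differentiable} at $x$ with derivative $p$ if, for every $\eta>0$, the function $u-p$ is $\eta$-Lipschitz on a neighborhood of $x$. The convolution $f\oplus\ph$ is \emph{well-posed} at $\ox$ if $\mathcal P(\ox)$ is a singleton and every minimizing sequence in \eqref{infcon} for $x=\ox$ converges to its element.

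For $P\subset X^*$ we denote by $\cls P$ its weak$^*$ closure, by $\sigma_P(x):=\sup_{q\in P}\la q,x\ra$ its support function, and by $d(p;P)$ the distance from $p$ to $P$, with $d(p;\emptyset)=\infty$.

Let $\ow\in\mathcal P(\ox)$ and $\ow\ne\ox$. We may translate the variable, add a constant to $f$, multiply $f$ and $\ph$ by a common positive factor, and rescale the norm of $X$. So there is no loss of generality in fixing a vector $e$ with $\|e\|=1$ and working with $\ow=0$ and $\ox=e$ as follows.

\begin{Definition}{\rm A pair $(f,\ph)$ is \emph{admissible} if $\ph$ is a gauge, $\ph(-e)=1$, $f(0)=0$, and $f\oplus\ph$ is well-posed at $e$ with $\mathcal P(e)=\{0\}$.}
\end{Definition}

For instance, $(\delta_\Omega,\ph)$ is admissible if $\ph$ is an equivalent norm with $\ph(e)=1$, the set $\Omega$ is compact, and $0$ is the only $\ph$-nearest point to $e$ in $\Omega$. Put
$$
H:=\{p\in X^*\;|\;\la p,e\ra=1\},\qquad |x|_e:=\min_{\lambda\in\R}\|x-\lambda e\|,
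$$
and let $\intH$ denote the norm interior relative to $H$. The space $e^\perp:=\{b\in X^*\;|\;\la b,e\ra=0\}$ is the dual of $X/\R e$, so $|x|_e=\max\{\la b,x\ra\;|\;b\in e^\perp\cap\B^*\}$.

With an admissible pair we associate
$$
u:=f\oplus\ph,\qquad \sigma(x):=\ph(-x),\qquad K:=\partial\sigma(0),\qquad F:=\partial\sigma(e)=K\cap H.
$$
The sets $K$ and $F$ are weak$^*$ compact and convex, and $\sigma=\sigma_K$. The next proposition collects the facts behind \eqref{NC}; see \cite[Propositions 3.2 and 4.5, Theorem 4.6]{NC}.

\begin{Proposition}\label{mono} Let $(f,\ph)$ be admissible. Then $u$ is finite, $u(x)-u(y)\le\sigma(x-y)$ for all $x,y\in X$, and $u(se)=s$ for $s\in[0,1]$. Moreover,
\begin{equation}\label{delta}
u(te+h)-t\le u(se+h)-s\quad\text{whenever } 0\le s\le t\le1\text{ and } h\in X.
\end{equation}
Consequently, $\fs_\ve u(te)\subset\fs_\ve u(se)$ for such $s,t$ and all $\ve\geq0$. Also, $\fs u(se)\subset F$ for $s\in(0,1]$.
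\end{Proposition}
{\bf Proof.} Subadditivity gives $u(x)\le u(y)+\sigma(x-y)$. Since $u(e)=1$, the function $u$ is finite and $u(se)\ge s$. Taking $w=0$ in \eqref{infcon} gives $u\le\sigma$, so $u(se)=s$ and, for $s>0$, $\fs u(se)\subset\partial\sigma(se)=F$. For \eqref{delta}, take $x=te+h$ and $y=se+h$. \eop

\section{General Properties along Projection Segments}

In this section we find conditions under which the subdifferentials along the segment must coincide. The space $X$ is arbitrary, and the pair $(f,\ph)$ is admissible in Lemmas \ref{local}--\ref{test} and Theorem \ref{rigid}.

\begin{Lemma}\label{local} Let $t\in(0,1]$ and $\delta>0$. For all $y$ sufficiently close to $te$,
$$u(y)=\inf\{f(w)+\sigma(y-w)\;|\;\|w\|\le\delta\}.$$
\end{Lemma}
{\bf Proof.} By well-posedness there is $\gamma>0$ such that $f(w)+\sigma(e-w)\ge1+\gamma$ whenever $\|w\|>\delta$. For these $w$ we get $f(w)+\sigma(y-w)\ge1+\gamma-\sigma(e-y)$. As $y\to te$, the right side tends to $t+\gamma$, whereas $u(y)\to t$. \eop

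\begin{Lemma}\label{trans} Let $s\in(0,1]$, $p\in\fs u(se)$ and $\eta>0$. Then
$$f(w)\ge\la p,w\ra-\eta|w|_e\quad\text{for all $w$ near $0$.}$$
\end{Lemma}
{\bf Proof.} Write $w=\lambda e+z$ with $\|z\|=|w|_e$. Then $\|z\|\le\|w\|$ and $|\lambda|\le2\|w\|$. For small $w$ we have $\lambda<s$, and Proposition \ref{mono} yields
$$
f(w)\ge u(w)\ge u(se+z)-(s-\lambda)\ge\lambda+\la p,z\ra-\eta\|z\|.
$$
Since $p\in H$, this is the assertion. \eop

\begin{Lemma}\label{test} Let $p\in X^*$. Suppose that for every $\eta>0$ there is $\delta>0$ such that, whenever $\|w\|\le\delta$, some $q\in K$ satisfies
\begin{equation}\label{eqtest}
\|q-p\|\le\eta\quad\text{and}\quad f(w)+\la q,e-w\ra\ge1.
\end{equation}
Then $p\in\fs u(e)$.
\end{Lemma}
{\bf Proof.} For $\|w\|\le\delta$ and $h\in X$, condition \eqref{eqtest} gives
$$f(w)+\sigma(e+h-w)\ge1+\la q,h\ra\ge1+\la p,h\ra-\eta\|h\|.$$
Take the infimum over $w$ and apply Lemma \ref{local}. \eop

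\begin{Theorem}\label{rigid} The set $\fs u(se)$ does not depend on $s\in(0,1]$ under either of the following conditions:\\[1ex]
{\rm\bf(i)} $\fs u(s_0e)\cap\intH F\ne\emptyset$ for some $s_0\in(0,1]$.\\
{\rm\bf(ii)} $\dim X=2$.
\end{Theorem}
{\bf Proof.} Fix $s\in(0,1]$ and $p\in\fs u(se)$. By Proposition \ref{mono} it is enough to show that $p\in\fs u(e)$.

Suppose first that $p\in\intH F$, and let $\eta>0$ be so small that $p+\eta(e^\perp\cap\B^*)\subset F$. Given $w$, choose $b\in e^\perp\cap\B^*$ with $\la b,w\ra=-|w|_e$ and put $q:=p+\eta b$. By Lemma \ref{trans},
\begin{equation}\label{tilt}
f(w)+\la q,e-w\ra=1+f(w)-\la p,w\ra+\eta|w|_e\ge1
\end{equation}
for $w$ near $0$. Hence $p\in\fs u(e)$ by Lemma \ref{test}.

Under {\bf(i)}, take $p_0\in\fs u(s_0e)\cap\intH F$. For $\lambda\in(0,1)$, the point $(1-\lambda)p+\lambda p_0$ belongs both to $\fs u(\min\{s,s_0\}e)$ and to $\intH F$. By the first step it belongs to the closed set $\fs u(e)$, and we let $\lambda\downarrow0$.

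Under {\bf(ii)}, the set $H$ is a line, and it remains to treat the case $p\notin\intH F$. Then $F=p+[0,r]b$ for some $r\ge0$ and some unit vector $b\in e^\perp$. Note that $|w|_e=|\la b,w\ra|$. We verify the hypothesis of Lemma \ref{test}. If $r>0$ and $\la b,w\ra\le0$, we use $q=p+\eta b$ with $\eta\le r$, as in \eqref{tilt}. For all other $w$, choose $q_w\in\partial\sigma(e-w)$. Then
$$f(w)+\la q_w,e-w\ra=f(w)+\sigma(e-w)\ge1,$$
so we need only show that $q_w\to p$ as $w\to0$ through these points.

Every cluster point of $q_w$ lies in $F$, which settles the case $r=0$. If $r>0$, fix $a$ with $\la b,a\ra=1$ and write $w=\lambda e+\mu a$, where $\mu=\la b,w\ra>0$ and $\lambda<1$. As $\la q_w,e\ra\le1=\la p,e\ra$, we have
$$0\le\la q_w-p,e-w\ra\le-\mu\la q_w-p,a\ra.$$
Thus every cluster point $q\in F$ satisfies $\la q-p,a\ra\le0$, which forces $q=p$. \eop

\medskip
The following two examples show the roles of well-posedness and of the dimension.

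\begin{Example}{\rm Let $X=\R^2$ with the maximum norm $\ph$, let $e=(1,1)$, and let $f=\delta_\Omega$ with $\Omega=\{(0,0),(0,1)\}$. Both points of $\Omega$ are nearest to $e$. Near $se$, the distance function is $\max\{x_1,x_2\}$ if $0<s<1/2$, and it is $x_1$ if $1/2<s\le1$. So Theorem \ref{rigid} fails without well-posedness.}
\end{Example}

\begin{Example}\label{parabola}{\rm In $\R^3$ let $\ph(h,y,z)=|h|+\sqrt{y^2+z^2}$ and $e=(0,0,1)$, and let $\Omega$ be the parabola $\{(v^2,v,0)\;|\;v\in\R\}$. The pair $(\delta_\Omega,\ph)$ is admissible, and
$$u(h,y,z)=\min_v\Big(|h-v^2|+\sqrt{(y-v)^2+z^2}\Big).$$
Fix $s\in(0,1]$. If $(h,y,z)$ is at distance $\delta$ from $se$, then every minimizer satisfies $v^2=O(\delta)$, and for such $v$ the square root equals $z+v^2/(2s)+o(\delta)$. Hence
$$u(h,y,z)=z+\min_{r\ge0}\big(|h-r|+r/(2s)\big)+o(\delta),$$
and so $\fs u(se)=[-1,\min\{1,1/(2s)\}]\times\{0\}\times\{1\}$. These sets are distinct for $s\in[1/2,1]$.}
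\end{Example}

\section{Fr\'echet Subdifferentials along Projection Segments}

In this section we show that the variation seen in Example \ref{parabola} can be prescribed at will, subject only to Proposition \ref{mono} and Theorem \ref{rigid}.

\begin{Definition}{\rm A bounded convex set $G\subset H$ is \emph{thin} if $G\cap\intH(\cls G)=\emptyset$.}
\end{Definition}

The norm closure of a thin set is thin. If $X$ is reflexive, $G$ is thin exactly when it is nowhere dense in $H$. If $X=\R^n$, this means that $\dim G\le n-2$.

The first lemma provides a direction in which finitely many points of a thin set can be pushed out of it by a small displacement.

\begin{Lemma}\label{dir} Let $G$ be thin, let $Q\subset G$ be nonempty and finite, and let $\eta>0$. Then there is $a\in X$ such that $|a|_e=1$, $\sigma_G(a)<0$, and $|\la p,a\ra|\le\eta$ for all $p\in Q$.
\end{Lemma}
{\bf Proof.} Let $n$ be the cardinality of $Q$ and let $\bar p\in G$ be its barycenter. Since $G$ is thin, there is $q\in H\setminus\cls G$ with $\|q-\bar p\|\le\eta/n$. Choose $z\in X$ with $\sigma_G(z)<\la q,z\ra$. All elements of $H$ agree on $\R e$, so $z\notin\R e$, and we may assume that $|z|_e=1$. Put $a:=z-\la q,z\ra e$. Then $|a|_e=1$, $\sigma_G(a)<0$, and
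$$\sum_{p\in Q}\la p,a\ra=n\la\bar p-q,z\ra\ge-\eta.$$
Every term of this sum is negative, and hence is at least $-\eta$. \eop

\medskip
The second lemma turns a support function into a norm at the cost of a second-order error.

\begin{Lemma}\label{norm} Let $P\subset X^*$ be bounded, with $P\cap H\ne\emptyset$ and $3/4\le\la q,e\ra\le1$ for all $q\in P$. Then there are an equivalent norm $\ph$ on $X$ and $\kappa>0$ such that $\ph\ge\sigma_P$ and
\begin{equation}\label{quad}
\ph(se+z)\le\sigma_P(se+z)+2\|z\|^2/s\quad\text{whenever } s>0\text{ and }\|z\|\le\kappa s.
\end{equation}
In particular, $\ph(e)=1$ and $\partial\ph(e)=\partial\sigma_P(e)$. If $\|\cdot\|$ is strictly convex or uniformly convex, then so is $\ph$.
\end{Lemma}
{\bf Proof.} Fix $e^*\in H$ with $\|e^*\|=1$ and define
$$
\nu(x):=\big(\la e^*,x\ra^2+\|x-\la e^*,x\ra e\|^2\big)^{1/2},\qquad
\ph(x):=\tfrac12\nu(x)+\sup_{q\in P}|\la q-\tfrac12e^*,x\ra|.
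$$
Both are equivalent norms, and $\ph\ge\sigma_P$ because $\nu\ge e^*$. If $\kappa$ is small and $x=se+z$ with $\|z\|\le\kappa s$, then $\la e^*,x\ra\ge s/2$ and $\la q-\frac12e^*,x\ra\ge0$ for all $q\in P$. Therefore
$$
\ph(x)-\sigma_P(x)=\tfrac12\big(\nu(x)-\la e^*,x\ra\big)\le\frac{\|z-\la e^*,z\ra e\|^2}{4\la e^*,x\ra}\le\frac{2\|z\|^2}{s}.
$$

The norm $\nu$ is that of the $\ell_2$-sum of $\R$ and $\ker e^*$, so it inherits strict and uniform convexity. Suppose that it is uniformly convex, and let $\ph(x_k)=\ph(y_k)=1$ and $\ph(x_k+y_k)\to2$. Then $\nu(x_k)+\nu(y_k)-\nu(x_k+y_k)\to0$, whence $x_k/\nu(x_k)-y_k/\nu(y_k)\to0$. Applying $\ph$ gives $1/\nu(x_k)-1/\nu(y_k)\to0$, and so $x_k-y_k\to0$. The same argument with constant sequences proves the assertion about strict convexity. \eop

\medskip
We now construct a stock of possible target points $w_j$. They act on widely separated scales, a familiar device in examples on Fr\'echet differentiability; see, e.g., \cite{BFV}. Here the norm is built together with the points, so that each $w_j$ acts as a switch. It is essentially invisible from $se$ when $s$ is below a threshold $\theta_j$, and above the threshold it confines the subgradients to a neighborhood of a chosen polytope.

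A \emph{label} is a pair $(\theta,I)$, where $\theta\in(0,1)$ is rational and $I\subset\N$ is nonempty and finite. Fix a sequence $(\theta_j,I_j)$, $j\ge1$, in which every label appears infinitely often.

\begin{Proposition}\label{switch} Let $G\subset H$ be thin and let $\{p_i\}_{i\ge1}$ be a sequence in $G$. Then there are a norm $\ph$ given by Lemma \ref{norm}, points $w_j\to0$, and positive numbers $r_j\to0$ such that $\partial\ph(e)=\cls G$ and the functions
$$g_j(s,h):=\ph(se+h-w_j)-s,\qquad s\in(0,1],\ h\in X,$$
have the following properties:\\[1ex]
{\rm\bf(i)} $g_j(s,0)>0$.\\
{\rm\bf(ii)} If $i\in I_j$, or if $i\le j$ and $s\le\theta_j$, then $g_j(s,h)\ge\la p_i,h\ra-\|h\|/j$ for all $h\in X$.\\
{\rm\bf(iii)} Given a label $(\theta,I)$, $s\in(\theta,1]$ and $\eta>0$, all sufficiently large $j$ with this label satisfy
$$g_j(s,h)\le\max_{i\in I}\la p_i,h\ra+\eta\|h\|\quad\text{whenever }\|h\|=r_j.$$
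\end{Proposition}
{\bf Proof.} We define inductively vectors $a_j\in X$, positive numbers $\eta_j,\alpha_j,\rho_j$, and finite sets $P_j\subset\{q\in X^*\;|\;\la q,e\ra<1\}$. At step $j$, first choose $\eta_j\le1/(4j)$ such that
\begin{equation}\label{eta}
\eta_j\|a_k\|\le\alpha_k\quad\text{for all } k<j.
\end{equation}
By Lemma \ref{dir}, choose $a_j$ such that $|a_j|_e=1$, $\alpha_j:=-\sigma_G(a_j)/2>0$, and $|\la p_i,a_j\ra|\le\eta_j/2$ for $i\in I_j\cup\{1,\dots,j\}$. Take $b_j\in e^\perp\cap\B^*$ with $\la b_j,a_j\ra=1$, and $c_j\in H$ with $\la c_j,a_j\ra=0$. For a number $\rho_j>0$ to be specified, put $w_j:=-\rho_j^4a_j$ and $r_j:=\rho_j^6$, and let $P_j$ consist of the points
\begin{align*}
q_{ji}&:=p_i-\la p_i,a_j\ra b_j+\theta_j\rho_jb_j-\rho_j^5c_j, && 1\le i\le j,\\
q'_{ji}&:=p_i-\la p_i,a_j\ra b_j+2\rho_j^3b_j-\rho_j^7c_j, && i\in I_j.
\end{align*}
Their values at $e$ are $1-\rho_j^5$ and $1-\rho_j^7$, respectively, and
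\begin{equation}\label{values}
\la q_{ji},se-w_j\ra=s+(\theta_j-s)\rho_j^5,\qquad \la q'_{ji},se-w_j\ra=s+(2-s)\rho_j^7.
\end{equation}
Choose $\rho_j\le\min\{1/j,\alpha_j,\|a_j\|^{-2}\}$ so small that each $q_{ji}$ and each $q'_{ji}$ lies within $\eta_j$ of $p_i$, and that
\begin{equation}\label{others}
\la q,se-w_j\ra\le s-\rho_j^5\quad\text{for all } s\in[1/j,1]
\end{equation}
and all $q\in P_1\cup\dots\cup P_{j-1}$. The last requirement can be met because these finitely many $q$ satisfy $\la q,e\ra<1$. This completes the induction. Since $1\le\|a_j\|\le\rho_j^{-1/2}$, we have $w_j\to0$.

Put $P:=G\cup\bigcup_jP_j$. Inequality \eqref{others} in fact holds for every $q\in P\setminus P_j$. Indeed, if $q\in G$, or if $q\in P_k$ with $k>j$, then $\la q,e\ra\le1$, and $\la q,a_j\ra\le-\alpha_j\le-\rho_j$ by \eqref{eta} and the definition of $\alpha_j$.

The set $P$ satisfies the assumptions of Lemma \ref{norm}. Let $\ph$ be the corresponding norm. For each $\eta>0$, only finitely many $q\in P$ satisfy $d(q;G)>\eta$, and they all have $\la q,e\ra<1$. Hence the directional derivative of $\sigma_P$ at $e$ is $\sigma_G$, that is, $\partial\ph(e)=\cls G$. Properties {\bf(i)} and {\bf(ii)} follow from $\ph\ge\sigma_P$ and \eqref{values}.

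To prove {\bf(iii)}, let $R:=\sup_{q\in P}\|q\|$, let $j\ge1/s$ have the label $(\theta,I)$, and let $\|h\|=\rho_j^6$. For $q=q'_{ji}$,
$$\la q,se+h-w_j\ra-s\le\la p_i,h\ra+(\eta_j+2\rho_j)\|h\|.$$
For every other $q\in P$, relations \eqref{values} and \eqref{others} give
$$\la q,se+h-w_j\ra-s\le-(s-\theta)\rho_j^5+R\rho_j^6\le-R\rho_j^6\le\max_{i\in I}\la p_i,h\ra$$
as soon as $2R\rho_j\le s-\theta$. Finally, $\|h-w_j\|^2\le4\rho_j^8\|a_j\|^2\le4\rho_j^7$. For large $j$ we may apply \eqref{quad}, and we obtain
$$g_j(s,h)\le\max_{i\in I}\la p_i,h\ra+(\eta_j+2\rho_j+8\rho_j/s)\|h\|.$$
The coefficient of $\|h\|$ tends to zero. \eop

\medskip
We call a family $(C_s)_{0<s\le1}$ \emph{nested} if $C_t\subset C_s$ whenever $s\le t$. Empty members are allowed. In the next theorem, the norm and the sequence are chosen before the family.

\begin{Theorem}\label{universal} Suppose that $X^*$ is separable, and let $G\subset H$ be a closed thin set with at least two points. Then there are an equivalent norm $\ph$ with $\partial\ph(e)=\cls G$ and a sequence $w_j\to0$ with the following property. For every nested family $(C_s)$ of closed convex subsets of $G$, there is $J\subset\N$ such that, with $\Omega:=\{0\}\cup\{w_j\;|\;j\in J\}$, the pair $(\delta_\Omega,\ph)$ is admissible and
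\begin{equation}\label{real}
\fs u(se)=C_s\quad\text{for all } s\in(0,1].
\end{equation}
Moreover, whenever $C_s\ne\emptyset$,
\begin{equation}\label{realeps}
\fs_\ve u(se)=\{p\in X^*\;|\;d(p;C_s)\le\ve\}\quad\text{for all }\ve\ge0.
\end{equation}
If $\|\cdot\|$ is strictly convex or uniformly convex, then so is $\ph$.
\end{Theorem}
{\bf Proof.} Apply Proposition \ref{switch} to a norm dense sequence $\{p_i\}$ in $G$ with $p_1\ne p_2$. Now let a family $(C_s)$ be given.

\emph{Step 1: countably many requirements.} For each $p\in X^*$, the function $s\mapsto d(p;C_s)\in[0,\infty]$ is nondecreasing, so it has at most countably many discontinuities. Let $T$ be a countable dense subset of $(0,1]$ that contains $1$ and contains these discontinuities for all $p$ in a countable dense subset of $X^*$. Since the distance to a nonempty set is $1$-Lipschitz,
\begin{equation}\label{cont}
s\mapsto d(p;C_s)\ \text{ is continuous at each point of $(0,1]\setminus T$, for every } p\in X^*.
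\end{equation}
Choose an at most countable, possibly empty, list of pairs $(s_l,v_l)$ with $s_l\in T$ and $v_l\in C_{s_l}$ such that $\{v_l\;|\;s_l=\tau\}$ is dense in $C_\tau$ for each $\tau\in T$.

A \emph{test} is a pair $(\tau,E)$ with $\tau\in T$, where $E=C_\tau$ if $C_\tau\ne\emptyset$, and $E$ is either $\{p_1\}$ or $\{p_2\}$ if $C_\tau=\emptyset$. Let $(\tau_k,E_k)$, $k\ge1$, be a sequence in which every test appears infinitely often.

\emph{Step 2: the target.} For each $k$, choose a label $(\theta,I)$ such that:
\begin{itemize}
\item $\theta<\tau_k$, and $s_l\le\theta$ whenever $l\le k$ and $s_l<\tau_k$;
\item $d(p_i;E_k)\le1/k$ for all $i\in I$;
\item each $v_l$ with $l\le k$ and $s_l\ge\tau_k$ lies within $1/k$ of some $p_i$ with $i\in I$.
\end{itemize}
The last two conditions are compatible because such $v_l$ belong to $C_{\tau_k}=E_k$. Next, with $j(0):=0$, choose an index $j(k)>j(k-1)$ having this label. We take it so large that each $v_l$ with $l\le k$ lies within $1/k$ of $\{p_1,\dots,p_{j(k)}\}$, and that, by Proposition \ref{switch}{\bf(iii)},
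\begin{equation}\label{up}
g_{j(k)}(\tau_k,h)\le\max_{i\in I_{j(k)}}\la p_i,h\ra+\|h\|/k\quad\text{whenever }\|h\|=r_{j(k)}.
\end{equation}
The two alternatives in Proposition \ref{switch}{\bf(ii)} cover the cases $s_l\ge\tau_k$ and $s_l<\tau_k$, and they give
\begin{equation}\label{low}
g_{j(k)}(s_l,h)\ge\la v_l,h\ra-2\|h\|/k\quad\text{for all } l\le k\text{ and } h\in X.
\end{equation}
Let $J:=\{j(k)\;|\;k\ge1\}$. The set $\Omega$ is compact, the pair $(\delta_\Omega,\ph)$ is admissible by Proposition \ref{switch}{\bf(i)}, and
\begin{equation}\label{umin}
u(se+h)-u(se)=\min\Big\{\ph(se+h)-s,\ \inf_kg_{j(k)}(s,h)\Big\}.
\end{equation}

\emph{Step 3: the lower inclusion on $T$.} Fix $l$ and $k_0\ge l$. Since $v_l\in\partial\ph(e)$, we have $\ph(s_le+h)-s_l\ge\la v_l,h\ra$. For the finitely many $k<k_0$, Proposition \ref{switch}{\bf(i)} and continuity give $g_{j(k)}(s_l,h)\ge\la v_l,h\ra$ for small $h$. Together with \eqref{low} and \eqref{umin}, this shows that
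$$u(s_le+h)-u(s_le)\ge\la v_l,h\ra-2\|h\|/k_0\quad\text{for small } h.$$
As $k_0$ is arbitrary, $v_l\in\fs u(s_le)$. Hence $C_\tau\subset\fs u(\tau e)$ for all $\tau\in T$.

\emph{Step 4: the upper inclusion on $T$.} Let $(\tau,E)$ be a test, let $p\in\fs_\ve u(\tau e)$, and let $\eta>0$. Choose $k\ge1/\eta$ with $(\tau_k,E_k)=(\tau,E)$, so large that
$$u(\tau e+h)-u(\tau e)\ge\la p,h\ra-(\ve+\eta)\|h\|\quad\text{whenever }\|h\|=r_{j(k)}.$$
By \eqref{up} and \eqref{umin}, the inequality
$$\la p,h\ra\le\max_{i\in I_{j(k)}}\la p_i,h\ra+(\ve+2\eta)\|h\|$$
holds on this sphere, and hence on $X$ by homogeneity. By the separation theorem, $p$ belongs to the weak$^*$ compact convex set $\mathrm{co}\{p_i\;|\;i\in I_{j(k)}\}+(\ve+2\eta)\B^*$. Since $E$ is convex, $d(p;E)\le\ve+3\eta$. Thus $d(p;E)\le\ve$.

If $C_\tau\ne\emptyset$, this says that $d(p;C_\tau)\le\ve$. If $C_\tau=\emptyset$, an element of $\fs u(\tau e)$ would be equal to both $p_1$ and $p_2$, so $\fs u(\tau e)=\emptyset$.

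\emph{Step 5: the remaining parameters.} Let $s\in(0,1]\setminus T$, so that $s<1$. We use Proposition \ref{mono} and \eqref{cont}, with $\tau$ running through $T$.

If $p\in C_s$, then $d(p;C_\tau)\to0$ as $\tau\downarrow s$. Since $C_\tau\subset\fs u(\tau e)\subset\fs u(se)$ for $\tau>s$, we get $p\in\fs u(se)$. If $C_s\ne\emptyset$ and $p\in\fs_\ve u(se)$, then $d(p;C_\tau)\le\ve$ for all $\tau<s$, and so $d(p;C_s)\le\ve$. If $C_s=\emptyset$, then \eqref{cont} and the boundedness of $G$ force $C_\tau=\emptyset$ for some $\tau<s$, whence $\fs u(se)=\emptyset$.

We have proved \eqref{real} and the inclusion ``$\subset$'' in \eqref{realeps} for all $s$. The opposite inclusion follows from \eqref{real} and the definition of $\fs_\ve$. \eop

\medskip
We can now state the characterization.

\begin{Theorem}\label{char} Suppose that $\dim X\ge3$ and $X^*$ is separable. Let $(C_s)_{0<s\le1}$ be a family of subsets of $X^*$ with union $C$. The following statements are equivalent:\\[1ex]
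{\rm\bf(i)} There is an admissible pair $(f,\ph)$ such that $\fs(f\oplus\ph)(se)=C_s$ for all $s\in(0,1]$.\\
{\rm\bf(ii)} There is such a pair in which $\ph$ is an equivalent norm and $f$ is the indicator function of a compact set.\\
{\rm\bf(iii)} The family is nested, its members are closed convex subsets of $H$, the set $C$ is bounded, and either $C$ is thin or the family is constant.\\[1ex]
If $\|\cdot\|$ is strictly convex or uniformly convex, the norm in {\rm\bf(ii)} can be chosen with the same property.
\end{Theorem}
{\bf Proof.} Clearly {\bf(ii)} implies {\bf(i)}. Assume {\bf(i)}. By Proposition \ref{mono}, the family is nested and $\cls C\subset F$. If $C$ is not thin, then it meets $\intH F$, and the family is constant by Theorem \ref{rigid}. This proves {\bf(iii)}.

Assume {\bf(iii)}, and suppose first that $C$ is thin. If $C$ has at least two points, let $G$ be its norm closure. Otherwise let $G$ be a nondegenerate segment in $H$ containing $C$, which is thin because $\dim X\ge3$. In both cases Theorem \ref{universal} gives {\bf(ii)}.

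It remains to realize a constant family $C_s=C\ne\emptyset$. Let $\ph$ be given by Lemma \ref{norm} with $P=C$, so that $\partial\ph(e)=\cls C$. If $C$ is weak$^*$ closed, take $\Omega=\{0\}$. Otherwise let $\{p_i\}$ be norm dense in $C$, and let $\{q_k\}$ run through a countable norm dense subset of $(\cls C)\setminus C$, repeating each element infinitely often. Put $\beta_k:=d(q_k;C)/2>0$. Separating the compact set $\mathrm{co}\{p_1,\dots,p_k\}-q_k$ from the ball of radius $\beta_k$ in $e^\perp$, we find $z_k\in X$ with $|z_k|_e=1$ and $\la p_i-q_k,z_k\ra>\beta_k$ for $i\le k$. The vector $a_k:=z_k-(\la q_k,z_k\ra+\beta_k)e$ then satisfies
$$|a_k|_e=1,\qquad \la q_k,a_k\ra=-\beta_k,\qquad \la p_i,a_k\ra>0\ \text{ for } i\le k.$$
Choose $\lambda_k>0$ such that $w_k:=-\lambda_ka_k\to0$, and let $\Omega:=\{0\}\cup\{w_k\;|\;k\ge1\}$. Since $\ph\ge\sigma_C$,
$$\ph(se+h-w_k)>s+\la p_i,h\ra\quad\text{for } i\le k,\ s\in(0,1],\ h\in X.$$
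In particular, $\ph(se-w_k)>s$ for every $k$, so the pair $(\delta_\Omega,\ph)$ is admissible. As in Step 3 above, $p_i\in\fs u(se)$ for every $i$. Thus $C\subset\fs u(se)\subset\cls C$.

Suppose that $p\in\fs u(se)\setminus C$. Lemma \ref{trans} applied to $w_k$ gives $\liminf_k\la p,a_k\ra\ge0$. On the other hand, some term $q$ of $\{q_k\}$ satisfies $\|p-q\|<d(q;C)/2$. For the infinitely many $k$ with $q_k=q$, we have
$$\la p,a_k\ra\le\|p-q\|-d(q;C)/2<0.$$
This contradiction proves {\bf(ii)}. In all cases the norm comes from Lemma \ref{norm}, which gives the last assertion. \eop

\medskip
For $X=\R^n$ with $n\ge3$, the last condition in {\bf(iii)} says that the family is constant or that $\dim C_s\le n-2$ for all $s$. In infinite dimensions it cannot be checked on the individual members.

\begin{Example}{\rm Let $X=X^*$ be a Hilbert space with orthonormal basis $e,e_1,e_2,\dots$, and let $C_s$ be the sum of $e$ and the closed unit ball of $\mathrm{span}\{e_i\;|\;1\le i\le1/s\}$. Every $C_s$ is finite dimensional, but their union is dense in a ball of $H$. So this family does not occur for any admissible pair. If $e_1$ is omitted from all the spans, the union is thin, and the family occurs for a distance function in a uniformly convex norm.}
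\end{Example}

We finish this section by returning to \eqref{NC}, with $\ox=e$ and $\ow=0$. Observe that $F\subset\fs_\ve u(e)$ holds trivially if $\fs u(e)\ne\emptyset$ and $\ve\ge\mathrm{diam}\,F$. The next result shows that this bound cannot be lowered, even if the subdifferential equals $F$ on the whole open segment.

\begin{Corollary} There is a strictly convex norm $\ph$ on $\R^3$ for which $F=\partial\ph(e)$ is a nondegenerate segment with the following property. For every closed convex set $A\subset F$, possibly empty, there is a compact set $\Omega$ such that $(\delta_\Omega,\ph)$ is admissible and, for $\ve=0$, the left side of \eqref{NC} is $A$ while the right side is $F$. If $A$ consists of an endpoint of $F$, then moreover $F\not\subset\fs_\ve u(e)$ for all $0\le\ve<\mathrm{diam}\,F$.
\end{Corollary}
{\bf Proof.} Apply Theorem \ref{universal} in Euclidean $\R^3$ to a nondegenerate segment $G\subset H$, with $C_1=A$ and $C_s=G$ for $s<1$. By Proposition \ref{mono} we also have $G\subset\fs u(0)$. The last assertion follows from \eqref{realeps}. \eop

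\section{Characterizations for Differentiability along Projection Segments}

In this section $X$ need not be separable. For an admissible pair, define
\begin{align*}
D(u)&:=\{s\in(0,1]\;|\;u\text{ is Fr\'echet differentiable at } se\},\\
S(u)&:=\{s\in(0,1]\;|\;u\text{ is strictly differentiable at } se\}.
\end{align*}
Sufficient conditions for strict differentiability in terms of the smoothness of $f$ or $\ph$ are given in \cite[Section 6]{NC}. We describe these two sets with no smoothness assumption. An \emph{interval} may be empty or a singleton. A set $S\subset(0,1]$ is \emph{terminal} if $[s,1]\subset S$ for every $s\in S$.

\begin{Proposition}\label{nec} Let $(f,\ph)$ be admissible. Then $D(u)$ is an interval and $S(u)$ is a terminal set contained in $D(u)$. If $\dim X=2$, then $D(u)$ is also terminal.
\end{Proposition}
{\bf Proof.} Let $s\in D(u)$ and $s<t\le1$, and suppose that $\fs u(te)\ne\emptyset$. By Proposition \ref{mono}, the only element of this set is $p:=\nabla u(se)$. For $r\in[s,t]$, inequality \eqref{delta} gives
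$$\la p,h\ra-o(\|h\|)\le u(te+h)-t\le u(re+h)-r\le u(se+h)-s=\la p,h\ra+o(\|h\|).$$
Hence $[s,t]\subset D(u)$. This applies when $t\in D(u)$. By Theorem \ref{rigid}, it also applies with $t=1$ when $\dim X=2$.

Now let $s\in S(u)$, $s<t\le1$, $p:=\nabla u(se)$ and $\eta>0$. Choose $\delta>0$ such that $u-p$ is $\eta$-Lipschitz on the closed ball of radius $3\delta$ around $se$. Let $y$ and $y+h$ lie within $\delta$ of $te$, and so close to $te$ that Lemma \ref{local} applies to both. For $\|w\|\le\delta$, the point $z:=w+(s/t)(y-w)$ lies on $[w,y]$ and satisfies $\|z-se\|\le\delta$. Therefore
\begin{align*}
f(w)+\sigma(y-w)&=f(w)+\sigma(z-w)+\sigma(y-z)\ge u(z)+\sigma(y-z)\\
&\ge u(z+h)+\sigma(y-z)-\la p,h\ra-\eta\|h\|\\
&\ge u(y+h)-\la p,h\ra-\eta\|h\|.
\end{align*}
Taking the infimum over $w$ gives $u(y+h)-u(y)-\la p,h\ra\le\eta\|h\|$. Interchanging $y$ and $y+h$, we conclude that $t\in S(u)$. \eop

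\medskip
For the converse we replace the Euclidean part of the norm in Example \ref{parabola} by a norm whose unit circle is infinitely flat at one point. Let
$$\psi(0):=0,\qquad\psi(t):=\exp(-1/t)\ \text{ for } 0<t\le\tfrac12,\qquad\psi(t):=(4t-1)\exp(-2)\ \text{ for } t\ge\tfrac12.$$
This function is convex, increasing and of class $C^1$. Put $M(y,z):=|z|+|z|\psi(|y|/|z|)$, extended by continuity to $z=0$. On the positive quadrant $M$ is convex and nondecreasing in each variable, and its derivative in $z$ lies in $[1-\exp(-2),1]$. Hence $M$ is a norm on $\R^2$ that is $1$-Lipschitz in $z$. We use the norm
\begin{equation}\label{flat}
\ph(h,y,z):=|h|+M(y,z)\quad\text{on }\R^3,\qquad\text{with } e:=(0,0,1).
\end{equation}

\begin{Proposition}\label{R3} Let $D\subset(0,1]$ be an interval and let $S\subset D$ be terminal. For the norm \eqref{flat}, there is a compact set $\Omega\subset\R^3$ such that $(\delta_\Omega,\ph)$ is admissible, $D(u)=D$, and $S(u)=S$.
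\end{Proposition}
{\bf Proof.} \emph{Step 1: a profile.} Let $\mathrm{cut}(t):=\min\{1,\max\{0,t\}\}$. For a half-line $U$, $\xi\in\R$ and $L\ge1$, define
$$
\chi_U(\xi,L):=\begin{cases}\mathrm{cut}(a-\xi)&\text{if } U=[a,\infty),\\ \mathrm{cut}\big(1-\sqrt L(\xi-a)\big)&\text{if } U=(a,\infty).\end{cases}
$$
This function is nonincreasing and $\sqrt L$-Lipschitz in $\xi$, and it vanishes for $\xi\ge a+1$. We also put $\chi_\R:=0$. In all cases:
\begin{itemize}
\item[(a)] if $s\in U$, then $\chi_U(\xi,L)\to0$ as $\xi\to s$ and $L\to\infty$;
\item[(b)] if $s\notin U$, then $\chi_U(s,L)$ is a positive number independent of $L$.
\end{itemize}

Let $U:=D+[0,\infty)$ and $W:=S+[0,\infty)$, replacing either set by $[2,\infty)$ if it is empty. Let $V:=\R$ if $D=\emptyset$ or $1\in D$, and $V:=-D+[0,\infty)$ otherwise. Then
$$D=(0,1]\cap U\cap(-V),\qquad U\cup(-V)=\R,\qquad S=(0,1]\cap W.$$
Define
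$$\chi(\xi,L):=\tfrac18\big[\chi_U(|\xi|,L)-\chi_V(-|\xi|,L)+\chi_W(|\xi-10|,L)\big].$$
Then $|\chi|\le1/4$, and $\chi$ is $\sqrt L$-Lipschitz in $\xi$. The first term vanishes outside $[-3,3]$, the second is constant outside $[-2,2]$, and the third vanishes outside $[7,13]$.

\emph{Step 2: the target.} Put $c(r,v):=0$ for $r\le0$, and
$$c(r,v):=r\chi(Lv,L)\quad\text{with } L=\log(1/r)$$
for small $r>0$. Fix $v$, and consider the three terms of $\chi(Lv,L)$ as functions of $L$. Wherever the argument of $\mathrm{cut}$ in one of them lies in $[0,1]$, we have $|Lv|\le13$, and the derivative of that argument is at most $1/(2L)+\sqrt L|v|\le14L^{-1/2}$ in absolute value. Since $r\,dL/dr=-1$, it follows that
\begin{equation}\label{dr}
\Big|\frac{\partial c}{\partial r}(r,v)-\chi(Lv,L)\Big|\le6L^{-1/2}\quad\text{for almost all small } r>0.
\end{equation}
Thus there is $r_0>0$ such that $c(\cdot,v)$ is $\frac12$-Lipschitz on $[-r_0,r_0]$ for every $v$. The function $c$ is continuous, so the set
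$$\Omega:=\{(r,v,-c(r,v))\;|\;|r|\le r_0,\ |v|\le1\}$$
is compact. The distance from $e$ to its point with parameters $(r,v)$ is at least $|r|/2+M(v,1)$, which exceeds $1$ unless $r=v=0$. So the pair is admissible. The same Lipschitz bound shows that $r=h$ is optimal for the point $(h,y,z)$ when $|h|\le r_0$, that is,
\begin{equation}\label{slice}
u(h,y,z)=\min_{|v|\le1}M\big(y-v,\,z+c(h,v)\big).
\end{equation}
Fix $s\in(0,1]$. Near $se$ we have $|u(h,y,z)-z|\le|h|/4$, and $u(h,y,z)=z$ if $h\le0$. Hence the only possible derivative of $u$ at $se$ is $(0,0,1)$.

\emph{Step 3: an asymptotic formula.} For $h>0$, let $L:=\log(1/h)$ and
$$\mu=\mu(h,y,z):=\min\{\chi(\xi,L)\;|\;|\xi-Ly|\le z\}.$$
We claim that, as $(h,y,z)\to se$ with $h>0$,
\begin{equation}\label{asym}
u(h,y,z)=z+h\mu+o(h),\qquad \chi(Lv,L)=\mu+o(1),\qquad v-y\to0,
\end{equation}
where $v$ is any minimizer in \eqref{slice}.

For an arbitrary $v\in[-1,1]$, write $\xi:=Lv$, $\zeta:=|\xi-Ly|$ and $z':=z+h\chi(\xi,L)$. The quantity minimized in \eqref{slice} is
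$$z+h\chi(\xi,L)+z'\psi\big(\zeta/(Lz')\big).$$
Put $\gamma:=L^{-3/4}$. Near $se$ we have $|z'-z|\le\gamma/2$ and $z+\gamma\le2$, and every $\xi$ with $\zeta\le2$ corresponds to some $v\in[-1,1]$. Consequently,
$$\frac{z'}{z-\gamma}\ge1+\frac\gamma4,\qquad\frac{z'}{z+\gamma}\le1-\frac\gamma4.$$
Since $\psi$ is increasing and $\exp(-L)=h$, we obtain
\begin{align*}
\psi\big(\zeta/(Lz')\big)&\le h\exp(-L^{1/4}/4)&&\text{if }\zeta\le z-\gamma,\\
\psi\big(\zeta/(Lz')\big)&\ge h\exp(L^{1/4}/4)&&\text{if }\zeta\ge z+\gamma.
\end{align*}
The second estimate and the bound $u\le z+h/4$ show that a minimizer $v$ has $\zeta<z+\gamma$. Using the first estimate, we conclude that
$$
\min_{\zeta\le z+\gamma}\chi(\xi,L)\le\chi(Lv,L)\le\frac{u(h,y,z)-z}{h}\le\min_{\zeta\le z-\gamma}\chi(\xi,L)+o(1).
$$
Both minima differ from $\mu$ by at most $\gamma\sqrt L=L^{-1/4}$, and $|v-y|\le2/L$. This proves \eqref{asym}.

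\emph{Step 4: $D(u)=D$.} Let $s\in D$. At points with $h\le y^2$ we have $|u-z|\le y^2/4$. At points with $h>y^2$ we have $L|y|\to0$. On $[-2,2]$, the profile $\chi$ is a nonincreasing function of $|\xi|$, so $\mu=\chi(z+L|y|,L)$. This tends to zero by (a), because $s\in U$ and $-s\in V$. By \eqref{asym}, $u$ is differentiable at $se$.

If $s\notin D$, exactly one of the relations $s\in U$ and $-s\in V$ holds. By (a) and (b), $\mu(h,0,s)=\chi(s,L)$ then has a nonzero limit as $h\downarrow0$. So $u$ is not differentiable at $se$.

\emph{Step 5: $S(u)=S$.} If $1\notin D$, then $S$ is empty, and so is $S(u)$ by Proposition \ref{nec}. Assume that $1\in D$, so that $\chi_V=0$ and $\chi\ge0$.

If $s\notin S$, take $y=10/L$ and $z=s$. Then $\mu=\chi_W(s,L)/8$ is a positive constant by (b), and
$$u(h,y,s)-u(0,y,s)=h\mu+o(h)\quad\text{as } h\downarrow0.$$
Both points tend to $se$, so $s\notin S(u)$.

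Finally, let $s\in S$. Then $s\in U\cap W$. The interval $[Ly-z,Ly+z]$ meets at most one of $[-3,3]$ and $[7,13]$. It contains a point with $|\xi|\ge z$ and a point with $|\xi-10|\ge z$. Therefore
$$0\le\mu\le\max\{\chi_U(z,L),\chi_W(z,L)\}\to0$$
by (a). Let $x=(h,y,z)$, with $h>0$, be a point of differentiability of $u$, and let $v$ be a minimizer in \eqref{slice}. The function
$$\Phi(x_1,x_2,x_3):=M\big(x_2-v,\,x_3+c(x_1,v)\big)$$
majorizes $u$ near $x$ and equals $u$ at $x$. The norm $M$ is of class $C^1$ near $(0,s)$, and $\nabla M(0,s)=(0,1)$. So by \eqref{dr} and \eqref{asym}, the local Lipschitz constant of $\Phi-x_3$ at $x$ tends to zero as $x\to se$. It follows that $\nabla u(x)\to(0,0,1)$. For $h<0$ the gradient equals $(0,0,1)$. By Rademacher's theorem, the Lipschitz constant of $u-x_3$ on a ball around $se$ is the essential supremum of the norm of its gradient there, and this tends to zero with the radius. Hence $s\in S(u)$. \eop

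\begin{Theorem}\label{diff} Let $X$ be a Banach space with $\dim X\ge3$. There is an equivalent norm $\ph_0$ on $X$ such that, for all sets $D,S\subset(0,1]$, the following statements are equivalent:\\[1ex]
{\rm\bf(i)} $D=D(u)$ and $S=S(u)$ for some admissible pair $(f,\ph)$.\\
{\rm\bf(ii)} $D=D(u)$ and $S=S(u)$ for an admissible pair $(\delta_\Omega,\ph_0)$ with $\Omega$ compact.\\
{\rm\bf(iii)} $D$ is an interval and $S$ is a terminal set contained in $D$.
\end{Theorem}
{\bf Proof.} Write $X=\R^3\oplus Z$ with $Z$ closed and $e=(0,0,1)\in\R^3$. With $\ph$ from \eqref{flat}, put $\ph_0(x+z):=(\ph(x)^2+\|z\|^2)^{1/2}$ for $x\in\R^3$ and $z\in Z$. The implication {\bf(ii)}$\Rightarrow${\bf(i)} is immediate, and {\bf(i)}$\Rightarrow${\bf(iii)} is Proposition \ref{nec}.

Under {\bf(iii)}, take $\Omega$ and $u$ from Proposition \ref{R3}. The pair $(\delta_\Omega,\ph_0)$ is admissible, and
$$(\delta_\Omega\oplus\ph_0)(x+z)=\big(u(x)^2+\|z\|^2\big)^{1/2}.$$
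Here $u(se)>0$, and $\|\cdot\|^2$ is strictly differentiable at $0$. So this function is differentiable, or strictly differentiable, at $se$ exactly when $u$ is. \eop

\begin{Example}{\rm Take $D=\{1/2\}$ and $S=\emptyset$ in Proposition \ref{R3}. We obtain a distance function on $\R^3$ that is differentiable at the midpoint of the projection segment and at no other point of $(0,e]$. By Proposition \ref{nec}, no admissible pair in the plane behaves in this way.}
\end{Example}

\end{document}
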